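# The Persian Rug revisited: a short proof of the loss scaling in a toy model of superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Cowsik, Dolev and Infanger found the loss of a minimal ReLU autoencoder on independent Bernoulli–uniform features, up to a logarithm. They assumed statistically permutation symmetric weights with Gaussian interference. For feature probability $p$ and compression ratio $r$ with $p\ll r\ll1$, the best loss per feature lies between constant multiples of $p^2/r$ and $(p^2/r)\log(1/p)$. The lower bound persists under any elementwise activation or filtering.

We give a short proof under the same assumption, with explicit constants for all $p\le r\le 1/2$. The optimal noise level comes from completing a square, and the upper bound from the Lipschitz property of ReLU. The lower bound and the loss at vanishing $r$ both follow from one inequality on the overlap of shifted densities. In the same range of $p$ and $r$, that inequality also gives a lower bound of order $p^2/r$ for arbitrary weights at finite size, with no symmetry or Gaussian assumption.

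## 1 Introduction

A neural network can store more features than it has neurons, provided few features are active together. The price of this superposition is interference: a linear readout of one feature picks up part of the others. Sparse autoencoders read features with a single affine map and an activation function, so it matters how much interference such a decoder can remove.

Elhage et al. (2022) introduced a toy model in which this question is precise. Cowsik, Dolev and Infanger (2024), hereafter CDI, observed that large trained instances treat all features alike and have nearly Gaussian interference. Taking this as a hypothesis, they reduced the network to a scalar estimation problem. They found the least noise that the bottleneck allows, attained it with their "Persian rug" weights, and bounded the loss from both sides. Their derivation uses a Schur decomposition, a large-noise expansion, a three-part Gaussian integral, and an analysis of a truncated Gaussian posterior.

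In this work we prove their result without those four computations. The main observation is that nearby signals have overlapping output distributions, and the common part carries no information. The error is therefore at least the variance of the signal times the mass of the overlap. On the whole range of a feature, this gives the loss at vanishing compression ratio. On intervals about as short as the noise, it gives the lower bound at high sparsity.

The overlap argument uses little about the noise. In Appendix A this lets us drop CDI's hypothesis from the lower bound, for the same data and $p\le r\le1/2$. Appendix B shows that, in the Gaussian model with $r=p^{1-\epsilon}$, neither bound can be improved in order. The proof of the main theorem uses neither appendix.

Section 2 recalls the model, and Section 3 states CDI's hypothesis. Section 4 states and proves the theorem. Section 5 compares the proofs and discusses related work.

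## 2 The Model

The input $\mathbf x\in\mathbb R^{n_s}$ has entries $x_i=c_iu_i$. All the variables $c_i\sim\text{Bernoulli}(p)$ and $u_i\sim\text{Uniform}[0,1]$ are independent, and $0<p<1$. Each entry has mean $p/2$ and variance

$$v=\frac p3-\frac{p^2}4 .$$

The network maps $\mathbf x$ linearly into $n_d$ dimensions, where $1\le n_d<n_s$, and decodes it as

$$\hat{\mathbf x}=\operatorname{ReLU}(W\mathbf x+\mathbf b),\qquad W=W_{\rm out}W_{\rm in}.$$

The only constraint on $W$ is $\operatorname{rank}W\le n_d$. The compression ratio is $r=n_d/n_s$, and the loss per feature is

$$L=n_s^{-1}\,\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2 .$$

Matrix norms are Frobenius norms, logarithms are natural, and all functions are Borel.

## 3 Statistical permutation symmetry

Suppose that every diagonal entry of $W$ equals $a\ne0$. After absorbing a constant into the bias, output $i$ is $\operatorname{ReLU}(a(x_i+\nu_i)+b_i)$, where

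$$\nu_i=\frac1a\sum_{j\ne i}W_{ij}\Big(x_j-\frac p2\Big),\qquad \operatorname{Var}\nu_i=\frac v{a^2}\sum_{j\ne i}W_{ij}^2 .$$

The interference $\nu_i$ is centered and independent of $x_i$.

CDI's hypothesis, which they support by experiments at large $n_s$, is that the $b_i$ are equal and every $\nu_i$ has the same law $\mathcal N(0,\sigma^2)$. The task is then to estimate $x=cu$ from $x+\nu$, with $\nu\sim\mathcal N(0,\sigma^2)$ independent of $(c,u)$. We call this the *Gaussian model*.

We compare three classes of decoders in this model:

$$
\begin{aligned}
L_{\rm ReLU}(\sigma)&=\inf_{a,b}\ \mathbb E\big(x-\operatorname{ReLU}(a(x+\nu)+b)\big)^2,\\
L_{\rm elt}(\sigma)&=\inf_f\ \mathbb E\big(x-f(x+\nu)\big)^2,\\
L_{\rm filt}(\sigma)&=\inf_{f,m}\ \mathbb E\big(x-m\,f(x+\nu)\big)^2 .
\end{aligned}
$$

Here $f$ is any real function. The filter $m$ is any $\{0,1\}$-valued random variable, and it may depend on the entire input. This includes binary gates, top-$k$ selection, and an oracle that knows which features are on. The classes are nested, so $L_{\rm filt}\le L_{\rm elt}\le L_{\rm ReLU}$.

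## 4 Extracting the loss

### 4.1 Qualitative description

Conditioning on $c$ splits the loss as

$$L=(1-p)L_{\rm off}+pL_{\rm on}.$$

The bottleneck forces $\sigma^2$ to be at least of order $p/r$. A negative bias suppresses $L_{\rm off}$, but no decoder in our classes locates an active feature much more accurately than $\sigma$. The loss should therefore be about $p\sigma^2$.

The following theorem collects the results of CDI's Sections 4.2 and 4.3, with explicit constants. Put

$$\sigma_*^2=v\Big(\frac1r-1\Big).$$

**Theorem 1.**

**(a)** *Let $W$ have unit diagonal and rank at most $n_d$, and let $\sigma^2=n_s^{-1}\sum_i\operatorname{Var}\nu_i$. Then $\sigma\ge\sigma_*$. Equality holds exactly when $rW$ is an orthogonal projector of rank $n_d$. If $n_s$ is a power of two, the Persian rug attains equality.*

*In the Gaussian model, the following hold for every $\sigma>0$.*

**(b)** $\displaystyle v\Big(1-\frac1{\sqrt{2\pi}\,\sigma}\Big)\le L_{\rm elt}(\sigma)\le L_{\rm ReLU}(\sigma)\le v.$

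**(c)** $\displaystyle L_{\rm ReLU}(\sigma)\le p\sigma^2\Big(\frac32+2\log\frac1p\Big).$

**(d)** $\displaystyle L_{\rm filt}(\sigma)\ge\frac p{40}\Big(\frac\sigma{1+2\sigma}\Big)^2.$

*Write $L^*$ for the infimum of each of these losses over $\sigma\ge\sigma_*$. Then $L^*_{\rm ReLU}/v\to1$ as $r/p\to0$, and for $p\le r\le1/2$,*

$$\frac1{2000}\,\frac{p^2}r\ \le\ L^*_{\rm filt}\ \le\ L^*_{\rm elt}\ \le\ L^*_{\rm ReLU}\ \le\ 2\,\frac{p^2}r\log\frac1p. \tag{1}$$

### 4.2 Optimizing the noise

#### 4.2.1 Optimal $\sigma$

Let $M$ be a real square matrix, and let $P$ be the orthogonal projector onto its row space. Since $MP=M$ and $\|P\|^2=\operatorname{rank}M$,

$$\|M-P\|^2=\|M\|^2-2\operatorname{Tr}M+\operatorname{rank}M. \tag{2}$$

For $M=rW$ we have $\operatorname{Tr}M=n_d$ and $\|M\|^2=rn_d(1+\sigma^2/v)$. So (2) reads

$$\frac{rn_d}v\,(\sigma^2-\sigma_*^2)=\|rW-P\|^2+(n_d-\operatorname{rank}W).$$

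Both terms on the right are nonnegative. This gives the inequality in (a) and its equality case.

#### 4.2.2 The Persian rug

Let $n_s$ be a power of two, and index the features by bit strings. The Hadamard matrix $H_{il}=(-1)^{i\cdot l}$ satisfies $H^{\mathsf T}H=n_sI$. Keep any set $J$ of $n_d$ columns to form $H_J$. CDI's rug is

$$R=n_d^{-1}H_JH_J^{\mathsf T}.$$

It has unit diagonal, and $rR=n_s^{-1}H_JH_J^{\mathsf T}$ is the orthogonal projector onto the span of those columns. This completes (a).

### 4.3 Scaling of the loss at high sparsity

Both lower bounds come from the next lemma.

**Lemma (overlap).** *Let $\nu$ have an even density $\varphi$ that is nonincreasing on $[0,\infty)$. Let $z$ be independent of $\nu$, with values in an interval of length $h$. Then for every function $f$,*

$$\mathbb E\big(z-f(z+\nu)\big)^2\ge\operatorname{Var}(z)\ \mathbb P(|\nu|\ge h/2).$$

*Proof.* Let $z_0$ be the midpoint of the interval. For every $y$ we have $\varphi(y-z)\ge\varphi(|y-z_0|+h/2)$ and $\mathbb E_z(z-f(y))^2\ge\operatorname{Var}z$. The left side of the claim therefore equals

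$$\int\mathbb E_z\big[(z-f(y))^2\varphi(y-z)\big]\,dy\ \ge\ \operatorname{Var}(z)\int\varphi(|y-z_0|+h/2)\,dy .$$

The last integral is $\mathbb P(|\nu|\ge h/2)$. ∎

#### 4.3.1 Initial loss

Apply the lemma with $z=x$ and $h=1$. The Gaussian density is at most $1/(\sqrt{2\pi}\,\sigma)$, which gives the lower bound in (b). The constant output $p/2$, obtained with $a=0$ and $b=p/2$, gives the upper bound.

#### 4.3.2 Upper bound

Take $a=1$ and $b=-t$, where $t=\sigma\sqrt{2\log(1/p)}$.

**Off term.** For $s\ge0$, the Gaussian density satisfies $\varphi(s+t)\le e^{-t^2/2\sigma^2}\varphi(s)=p\,\varphi(s)$. Hence

$$L_{\rm off}=\int_0^\infty s^2\varphi(s+t)\,ds\le\frac{p\sigma^2}2 .$$

**On term.** ReLU is 1-Lipschitz and fixes $u$, so $|u-\operatorname{ReLU}(u+\nu-t)|\le|\nu-t|$. Hence $L_{\rm on}\le\sigma^2+t^2$.

Substituting both into $L\le L_{\rm off}+pL_{\rm on}$ gives (c).

#### 4.3.3 Lower bound

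Cut $[0,1]$ into $\lceil1/\sigma\rceil+1$ equal cells. Their length $h$ satisfies

$$\frac\sigma{1+2\sigma}\le h\le\min\Big(\sigma,\frac12\Big).$$

Let $I$ be any cell except the leftmost, and let $f_I(y)$ be the point of $I$ nearest to $f(y)$. For $u\in I$ we have both $|u-f_I(y)|\le|u-f(y)|$ and $|u-f_I(y)|\le h\le u$. So whichever value the filter takes,

$$|u-m\,f(y)|\ge|u-f_I(y)| .$$

Given $u\in I$, the variable $u$ has variance $h^2/12$, and the lemma applies to $f_I$. These cells have total probability at least $1/2$. Therefore

$$L_{\rm on}\ \ge\ \frac{h^2}{24}\,\mathbb P(|\nu|\ge h/2)\ \ge\ \frac1{24}\Big(\frac\sigma{1+2\sigma}\Big)^2\,\mathbb P(|\nu|\ge\sigma/2). \tag{3}$$

For Gaussian noise the last probability is at least $1-1/\sqrt{2\pi}>3/5$. Since $L\ge pL_{\rm on}$, this proves (d).

It remains to substitute $\sigma_*$. If $r/p\to0$, then $\sigma_*\to\infty$, and (b) gives $L^*_{\rm ReLU}/v\to1$. In particular, the loss tends to $p/3-p^2/4$ as $r\to0$ at fixed $p$.

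If $p\le r\le1/2$, then $5p/24\le v\le p/3$, so

$$\frac p{10r}\le\sigma_*^2\le\frac p{3r}\qquad\text{and}\qquad(1+2\sigma_*)^2<5 .$$

The bound in (d) increases with $\sigma$, so its value at $\sigma_*$ gives the left side of (1). Part (c) at $\sigma_*$, with $\log(1/p)\ge\log2$, gives the right side. This proves Theorem 1. ∎

## 5 Discussion

### 5.1 Summary

The two proofs compare as follows.

| Step | CDI | This proof |
|---|---|---|
| Least noise | Schur decomposition, then Cauchy–Schwarz on the eigenvalues | Identity (2) |
| Initial loss | Optimization over $a$ and expansion in $1/\sigma$ | Overlap lemma on $[0,1]$ |
| Upper bound, on term | Three Gaussian integrals, estimated separately | One pointwise inequality |
| Lower bound | Bayes estimator, truncated Gaussian posterior and law of total variance, for $\sigma<1/4$ | Overlap lemma on short cells, for every $\sigma$ |

The Gaussian model, the rug, the on/off split, the scale of the bias and the off-term estimate are all CDI's. Their finding that training leads to the Gaussian model is experimental, and we prove nothing about training.

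### 5.2 Relationship to other works

#### 5.2.1 Theory of superposition

CDI's is the only earlier proof of the two-sided bound that we know. Guo, Liu and Gore (2026) obtain the asymptotic ReLU loss, including its logarithm, within a Gaussian mean-field approximation. They also find that narrow trained models discard features, which is a reason to want bounds that assume no symmetry.

Several rigorous results concern neighboring problems. Basu Roy Chowdhury and Weiner (2026) bound the improvement over the zero output for tied weights, symmetric amplitudes and odd power activations. One of their arguments conditions on the active set, as our Appendix A does. Ivanitskiy et al. (2026) prove support recovery for binary inputs. Garg, Kleinberg and Peng (2026) bound the width needed for linear readout of worst-case sparse inputs.

#### 5.2.2 Estimation theory

Our tools are classical. The upper bound is a one-sided form of the soft-thresholding risk bound of Donoho and Johnstone (1994). Bounding a family of densities below by a common part is Doeblin's minorization. Bounding squared error through the overlap at nearby parameter values is in the spirit of Ziv and Zakai (1969).

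#### 5.2.3 Rank bounds

The inequality in (a) is the Welch (1974) bound for matrices that need not be symmetric, and (2) is a standard least-squares computation. The row-normalized form in Appendix A goes back to Fan and Hoffman (1954). For Gram matrices it is the capacity constraint of Scherlis et al. (2022). We amplify it by random sampling, as in the probabilistic proof of the crossing lemma (see Aigner and Ziegler, 2018).

### 5.3 Remaining questions

**The logarithm for arbitrary weights.** Appendix B concerns only the Gaussian model, and other weights can avoid the logarithm. At $r=1/2$, pair the features and output $\operatorname{ReLU}(x_1-x_2)$ and $\operatorname{ReLU}(x_2-x_1)$. The loss is $\mathbb E\min(x_1,x_2)^2=p^2/6$. We do not know the exact order of the best ReLU loss over all weights when $p\ll r\ll1$.

**Correlated data.** The overlap lemma needs the interference to be independent of the signal. It would be useful to know how much dependence the $p^2/r$ lower bound tolerates.

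## Appendix A. Removing the Gaussian hypothesis

Here $L$ is the true loss of a finite network on the data of Section 2.

**Theorem 2.** *Let $p\le r\le1/2$.*

**(a)** *Let $W$ be any matrix of rank at most $n_d=rn_s$, and let $\hat x_i=m_i\,f_i((W\mathbf x)_i)$. The $m_i$ are arbitrary $\{0,1\}$-valued random variables, and the functions $f_i$ may depend on the active set $S=\{j:c_j=1\}$. Then*

$$L\ge2^{-13}\,p^2/r .$$

**(b)** *Fix $p$ and $r$, and let $n_s\to\infty$ through powers of two with $n_d/n_s\to r$. There are ReLU networks with Persian rug weights for which*

$$\limsup L\le2\,(p^2/r)\log(1/p).$$

*Proof of (a).* For $i\in S$, put $N_i(S)=\sum_{j\in S}W_{ij}^2$ and

$$\delta_i(S)=\begin{cases}\displaystyle\sum_{j\in S\setminus\{i\}}W_{ij}^2\big/N_i(S)&\text{if }W_{ii}\ne0,\\[2mm] 1&\text{if }W_{ii}=0,\end{cases}\qquad D(S)=\sum_{i\in S}\delta_i(S).$$

**One output.** We claim that, given $S$, each output $i\in S$ has mean squared error at least $2^{-11}\delta_i(S)$.

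If $W_{ii}=0$, the argument of $f_i$ is independent of $u_i$. Passing to the nearest point of the cell $[1/2,1]$, as in Section 4.3.3, shows that the error is at least $\frac12\cdot\frac1{48}$.

Now let $W_{ii}\ne0$. We may assume $\delta_i(S)>0$. Then $(W\mathbf x)_i$ is an affine function of $u_i+\nu$, where

$$\nu=\sum_{j\in S\setminus\{i\}}\frac{W_{ij}}{W_{ii}}\Big(u_j-\frac12\Big).$$

Writing $\sigma^2=\operatorname{Var}\nu$, we have $\delta_i(S)=12\sigma^2/(1+12\sigma^2)$.

The density of $\nu$ is even and nonincreasing on $[0,\infty)$, by induction on the number of summands. Indeed, if $\varphi$ has these properties and $w>0$, then $y\mapsto\int_{y-w}^{y+w}\varphi$ is even, with derivative $\varphi(y+w)-\varphi(y-w)\le0$ for almost every $y\ge0$. The proof of (3) used nothing else about the law of the noise, so (3) applies.

Uniform variables have negative fourth cumulant, so $\mathbb E\nu^4\le3\sigma^4$. The Paley–Zygmund inequality states that $\mathbb P(Z\ge\frac14\mathbb EZ)\ge\frac9{16}(\mathbb EZ)^2/\mathbb EZ^2$ for $Z\ge0$ with $0<\mathbb EZ^2<\infty$. With $Z=\nu^2$ it gives $\mathbb P(|\nu|\ge\sigma/2)\ge3/16$. Also $(1+2\sigma)^2\le\frac43(1+12\sigma^2)$. By (3), the error is at least

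$$\frac1{24}\cdot\frac{\delta_i(S)}{16}\cdot\frac3{16}=2^{-11}\delta_i(S).$$

This proves the claim, and so $L\ge2^{-11}\,\mathbb ED(S)/n_s$.

**Rank.** Take the $S\times S$ submatrix of $W$. Multiply row $i$ by $W_{ii}/N_i(S)$, or by zero if $W_{ii}=0$. The resulting matrix $M$ has rank at most $n_d$, and

$$\operatorname{Tr}M=\|M\|^2=|S|-D(S).$$

By (2), $D(S)\ge|S|-n_d$ for every set $S$.

**Sampling.** Draw $S'$ by including each index independently with probability $2r$. Keep each element of $S'$ independently with probability $\theta=p/(2r)$. The resulting set $S$ has the law of the active set.

Expand $D(S')$ using the definition of $\delta_i$. Each term is indexed by one or two features, which survive with probability at least $\theta^2$. A surviving term cannot decrease, because $N_i(S)\le N_i(S')$. Hence

$$\mathbb ED(S)\ge\theta^2\,\mathbb ED(S')\ge\theta^2\,(\mathbb E|S'|-n_d)=\theta^2n_d .$$

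It follows that $L\ge2^{-11}\theta^2r=2^{-13}p^2/r$. ∎

*Proof of (b).* The entry $R_{ij}=n_d^{-1}\sum_{l\in J}(-1)^{(i\oplus j)\cdot l}$ depends only on the bitwise sum $i\oplus j$. So every row has the same $n_s-1$ off-diagonal entries, in some order.

For uniformly random $J$, each of these entries is the mean of $n_d$ draws without replacement from a balanced population of signs. By Hoeffding (1963, Theorems 2 and 4), such a mean exceeds $\mu$ in absolute value with probability at most $2e^{-n_d\mu^2/2}$. Take $\mu^2=4\log(n_s)/n_d$. A union bound gives a set $J$ with $\max_{i\ne j}|R_{ij}|\le\mu$, and $\mu\to0$.

Take $W=R$ for this $J$. The $\nu_i$ share one law. Each is a sum of independent centered terms bounded by $\mu$, with total variance tending to $\sigma_*^2$. By Lindeberg's central limit theorem, $\nu_i$ converges in law to $\mathcal N(0,\sigma_*^2)$. The second moments converge too, so the variables $\nu_i^2$ are uniformly integrable.

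Choose the bias so that $\hat x_i=\operatorname{ReLU}(x_i+\nu_i-t)$, with $t=\sigma_*\sqrt{2\log(1/p)}$. The squared error is continuous in $(x_i,\nu_i)$ and at most $(\nu_i-t)^2$. So $L$ converges to the Gaussian loss bounded in Section 4.3.2, which is at most $2(p^2/r)\log(1/p)$. ∎

## Appendix B. Sharpness in the Gaussian model

CDI's abstract describes the possible gain from changing the activation as a constant factor. Their Section 4.3 states the comparison up to logarithms, as does Theorem 1. The following shows that the logarithm is needed.

**Proposition 3.** *In the Gaussian model, fix $0<\epsilon<1$ and take $r=p^{1-\epsilon}$ and $\sigma=\sigma_*$. As $p\to0$,*

$$L_{\rm elt}(\sigma)=\Theta(p^2/r),\qquad L_{\rm ReLU}(\sigma)=\Theta\big((p^2/r)\log(1/p)\big).$$

*Proof.* Put $\lambda=\log(1/p)$. We have $\sigma^2\sim p/(3r)=p^\epsilon/3$, so $\sigma\lambda^{3/2}\to0$. By Theorem 1, it suffices to bound $L_{\rm elt}$ above and $L_{\rm ReLU}$ below.

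**Hard threshold.** Take $f(y)=y\,\mathbf 1\{y>t\}$ with $t=2\sigma\sqrt\lambda$. By Cauchy–Schwarz,

$$L_{\rm off}\le\sqrt3\,\sigma^2\,\mathbb P(\nu>t)^{1/2}\le\sqrt3\,p\sigma^2 .$$

An active feature has error $|\nu|$ when $u>t-\nu$, and error $u$ otherwise. Therefore

$$L_{\rm on}\le\sigma^2+\tfrac13\,\mathbb E|t-\nu|^3=(1+o(1))\,\sigma^2 .$$

Thus $L_{\rm elt}=O(p\sigma^2)$.

**ReLU.** Suppose that $g(y)=\operatorname{ReLU}(ay+b)$ has loss at most $Kp\sigma^2$, where $1\le K\le\lambda$ and $p$ is small. For $y=u+\nu$,

$$\mathbb E(y-g(y))^2\le2\sigma^2+2L_{\rm on}\le4K\sigma^2 .$$

Once $\sigma\le1/2$, the density of $y$ is at least $1/3$ on $[0,1]$. So each of $[1/4,1/2]$ and $[3/4,1]$ contains a point with $|y-g(y)|\le\eta$, where $\eta=7\sigma\sqrt K=o(1)$.

At these two points $g$ is positive, so it equals $ay+b$. It follows that $|a-1|\le8\eta\le1/2$ and $|b|\le5\eta$. Hence $g(\nu)\ge\sigma$ whenever $\nu\ge72\sigma\sqrt K$. This event has probability at least $e^{-CK}$ for an absolute constant $C$, so $L_{\rm off}\ge\sigma^2e^{-CK}$.

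The assumed loss now forces $(1-p)e^{-CK}\le Kp$. This gives $e^\lambda\le2Ke^{CK}\le e^{(C+1)K}$, so $K\ge\lambda/(C+1)$. Thus $L_{\rm ReLU}=\Omega(p\sigma^2\lambda)$. ∎
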